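# Horizon-Free Prediction of Population Game Dynamics in Concave Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A population's response to payoffs can be modeled by a Riemannian metric, learned under old payoffs, and rolled out under a new one. The known guarantee for this procedure covers one time step, and iterating it gives a bound exponential in the horizon. We ask when **horizon-free prediction** is possible. Suppose that, on the region visited, the metric is Lipschitz, has eigenvalues bounded above and below, and is learned to accuracy $\varepsilon$. We prove that in every concave potential game with $K$ strategies, the prediction stays within $\Gamma_K\varepsilon$ of the true trajectory for all time. It therefore also predicts which equilibrium is selected. The constant does not depend on the game, and the class includes all congestion games with continuous nondecreasing costs. The best constant lies between $\exp\exp(cK)$ and $\exp\exp(CK^2\log K)$. For bounded payoffs and horizon $T$, the worst error amplification over all $K$ is $T^{\Theta(1)}$ for general metrics and $\exp\Theta(\sqrt{\log T})$ for Hessian metrics. Finally, among matrix games with an interior equilibrium, only the concave potential games admit horizon-free prediction under every smooth metric.

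## 1 Introduction

Population games model traffic on a network, creators on a platform, and other systems in which many agents share a finite menu of strategies. A planner who changes tolls or rewards wants to know how the population will move and where it will settle. Computing equilibria does not answer even the second question. Congestion games often have a continuum of equilibria, and the one reached depends on how the population adjusts.

Wang, Wang, Li and Xu [1] formulate this task as payoff-aware prediction. Their method, PA-RmD, uses Riemannian game dynamics [2], in which a payoff-independent metric measures the cost of motion. It learns the metric from past trajectories and combines it with the new payoff function. They prove that interior equilibria are preserved and that, under a coverage condition, one step of length $\delta$ has error $O(\delta^2)$.

Their experiments, like the planner's question, concern entire rollouts. Iterating the one-step bound gives error $\delta e^{CT}$ at horizon $T$, which is uninformative after time of order $\log(1/\delta)$. Local stability does not repair this. Its constants depend on the curvature of the new game, and nothing corrects an error along a continuum of equilibria.

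We show that in concave potential games one accuracy requirement suffices for all new payoffs and all horizons. The reason is that errors compound with distance traveled, not with elapsed time. Concavity bounds that distance independently of the game, for both the true and the learned dynamics. We also construct games in which errors do compound exponentially in the distance traveled.

Our contributions, for Lipschitz metrics with eigenvalues bounded above and below, are the following.

- We bound the trajectory error linearly in the metric error, uniformly over time and over all concave potential games. Equilibria need not be unique or interior (Theorem 4.1).
- We give upper and lower bounds on the worst-case amplification. It is doubly exponential in a power of $K$. Uniformly in $K$ and for bounded payoffs, it is $T^{\Theta(1)}$ in general and $\exp\Theta(\sqrt{\log T})$ for Hessian metrics (Theorem 4.2).
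- For matrix games with an interior equilibrium, we show that horizon-free prediction under every smooth metric requires a concave potential (Theorem 4.3).
- Under uniform payoff coverage, we obtain an all-time $O(\delta)$ guarantee for the population-risk version of PA-RmD. It applies to Lipschitz concave potential games whose trajectories stay well inside the covered region (Corollary 4.4).

## 2 Related Work

**Learning and predicting game dynamics.** Convergence of Riemannian dynamics in potential games is known [2, 3], but it does not compare the paths or limits produced by two metrics. The prediction guarantee of [1] covers one step. The approximation guarantee of Sakos, Varvitsiotis and Piliouras [4] fixes a game and a finite horizon. Feng, Piliouras and Wang [5] study how uncertainty grows under regularized learning in zero-sum games. We know of no earlier guarantee for a learned state-dependent metric that is uniform in both the horizon and the payoff function.

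**Stability of gradient flows.** Convex gradient flows are nonexpansive in a constant metric [6]. Variable metrics lose this property. Vansover-Hager et al. [7] show that mirror descent with a well-conditioned regularizer can amplify small initial errors exponentially in the horizon, already in three dimensions. Our results show that, in continuous time, a Lipschitz bound on the regularizer's Hessian excludes this behavior. Our Grönwall estimate in a state-dependent norm resembles uniqueness arguments for rate-independent systems [8].

**Lengths of gradient paths.** Euclidean gradient paths of convex functions have length bounded in terms of dimension and diameter [9, 10]; see [12] for bounds under curvature conditions. Lemma A.2 adapts the argument of Daniilidis, Deville and Durand-Cartagena [11] for $\lambda$-curves. Our lower bounds use slowly turning paths in the spirit of Baillon [13]. As in [14], we realize paths as gradient flows by convex extension [15]. To our recollection, exponentially long convex gradient paths were found in unpublished work of Angel, Bubeck, Merchán and Nazarov. We include a construction for completeness and do not claim that fact as new. Length estimates are tools here, and our contribution concerns prediction error.

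## 3 Preliminaries

**Notations.** Let $K\ge2$ and $d=K-1$. We write $\Delta\subset\mathbb R^K$ for the simplex, which has diameter $\sqrt2$, and $\mathcal T$ for its tangent space. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The normal cone at $x\in\Delta$ is
$$N(x)=\{\nu\in\mathcal T:\langle\nu,p-x\rangle\le0\text{ for all }p\in\Delta\}.$$

### 3.1 Population Games and Dynamics

Only payoff differences matter, so a game is a map $w:\Delta\to\mathcal T$. A state $x$ is a Nash equilibrium if $w(x)\in N(x)$. A *metric* $G$ is a field of symmetric positive definite operators on $\mathcal T$. It is *Hessian* if $G=\nabla^2h$ for a $C^2$ function $h$.

The population chooses the feasible velocity $z$ that maximizes $\langle w(x),z\rangle-\frac12\langle G(x)z,z\rangle$. A *trajectory* is a locally Lipschitz curve in $\Delta$ satisfying the resulting first-order condition
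$$G(x_t)\dot x_t\in w(x_t)-N(x_t)\quad\text{for almost every }t. \tag{1}$$
In the interior this reads $\dot x=G(x)^{-1}w(x)$, which is the model of [1].

### 3.2 Concave Potential Games

A *concave potential game* has $w=\nabla f$ for a concave $C^1$ function $f$ on $\Delta$. Its Nash equilibria are the maximizers of $f$.

**Example 3.1 (Congestion games).** Let resource $r$ have load $(Bx)_r$ and a continuous nondecreasing cost $c_r$. Then $f(x)=-\sum_r\int_0^{(Bx)_r}c_r$ is a concave potential. In the four-route experiments of [1], $B$ annihilates $(1,-1,1,-1)$. Any interior equilibrium of those games therefore lies on a segment of equilibria, and preserving the equilibrium set does not determine the outcome.

## 4 Horizon-Free Prediction with Learned Riemannian Dynamics

### 4.1 Prediction Procedure

**Assumption 4.1.** The metric $G$ is defined on a set $\mathcal X\subseteq\Delta$ that contains the curves under consideration. There are $m,M,L>0$ such that, for all $x,y\in\mathcal X$,
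$$mI\preceq G(x)\preceq MI,\qquad \|G(x)-G(y)\|\le L|x-y|.$$

This covers projection dynamics on the whole simplex and replicator dynamics on compact subsets of its interior.

An *$\varepsilon$-rollout* is a locally Lipschitz curve $\hat x$ in $\mathcal X$, defined on a finite or infinite time interval starting at $0$, such that almost everywhere
$$\hat G_t\dot{\hat x}_t\in w(\hat x_t)-N(\hat x_t),\qquad \|\hat G_t-G(\hat x_t)\|\le\varepsilon. \tag{2}$$
Here $\hat G_t$ is symmetric, and is continuous in $t$ apart from finitely many jumps in each bounded interval.

A true trajectory is a $0$-rollout. A trajectory of a continuous learned metric within $\varepsilon$ of $G$ is an $\varepsilon$-rollout. The definition also allows discretization errors and errors that depend on the game.

### 4.2 Theoretical Analysis

**Prediction at all horizons.** Our main guarantee needs no curvature assumption on the new game beyond concavity.

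**Theorem 4.1.** *Suppose Assumption 4.1 holds. There is $C=C(m,M,L)$ with the following property. In any concave potential game, let $x$ be a trajectory, let $\hat x$ be an $\varepsilon$-rollout, and put $E=\varepsilon+|x_0-\hat x_0|$.*

*(i) With $\Gamma_K=\exp\exp(CK^2\log K)$,*
$$\sup_t|x_t-\hat x_t|\le\Gamma_KE.$$
*If $\varepsilon\le1/\Gamma_K$ and both curves are defined for all time, they converge to Nash equilibria at distance at most $\Gamma_KE$ from each other.*

*(ii) If $|w|\le\Lambda$ and $\tau=3+\Lambda T$, then $\sup_{t\le T}|x_t-\hat x_t|\le\tau^CE$.*

*(iii) If in addition $\mathcal X$ is convex and $G$ is Hessian, then $\sup_{t\le T}|x_t-\hat x_t|\le e^{C\sqrt{\log\tau}}E$.*

By (i), a planner can learn the metric once and then search over all concave potential designs without losing the guarantee. The bounds in (ii) and (iii) do not involve $K$. In (iii), the learned metric need not be Hessian.

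**Worst-case amplification.** To state lower bounds, we fix a normalization. Let $\mathcal G_K$ be the set of metrics satisfying Assumption 4.1 with $\mathcal X=\Delta$ and $(m,M,L)=(\frac12,2,1)$. Let $\mathcal W_K$ be the set of $1$-Lipschitz concave potential games with $|w|\le1$. Define
$$\mathcal A(K,T)=\sup\frac{|x_t-\hat x_t|}{\sup_\Delta\|G-\hat G\|}.$$
The supremum runs over distinct $G,\hat G\in\mathcal G_K$, games $w\in\mathcal W_K$, trajectories $x$ of $G$ and $\hat x$ of $\hat G$ from a common initial state, and times $t\le T$. Define $\mathcal A_{\rm H}$ in the same way with both metrics Hessian.

**Theorem 4.2.** *There are universal $c,C>0$ such that, for all sufficiently large $K$ and $T$,*
$$\exp\exp(cK)\le\mathcal A(K,\infty)\le\exp\exp(CK^2\log K),$$
$$T^c\le\sup_K\mathcal A(K,T)\le T^C,$$
$$e^{c\sqrt{\log T}}\le\sup_K\mathcal A_{\rm H}(K,T)\le e^{C\sqrt{\log T}}.$$
*The lower bounds hold with interior trajectories. Moreover, for every small $\varepsilon$ there is an instance with $K\le C\log(1/\varepsilon)$ and metric error at most $\varepsilon$ whose trajectory error reaches $c$ by time $\varepsilon^{-C}$.*

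The lower bounds apply to any prediction method that cannot distinguish $G$ from $\hat G$, since it must incur half the discrepancy on one of them. Thus, when $K$ is unrestricted, accuracy $\varepsilon$ buys a horizon of $\varepsilon^{-\Theta(1)}$. For a Hessian population it buys at least $\exp(c\log^2(1/\varepsilon))$. For fixed $K$ and small $\varepsilon$, the horizon is infinite.

**Necessity of a concave potential.** A matrix game with an interior equilibrium $x^*$ can be written as $w(x)=A(x-x^*)$, where $A$ is an operator on $\mathcal T$. It has a concave potential exactly when $A$ is symmetric and negative semidefinite.

**Theorem 4.3.** *For such a game, the following are equivalent.*

*(a) $A$ is symmetric and negative semidefinite.*

*(b) For every smooth metric on $\Delta$, the distance between a trajectory and an $\varepsilon$-rollout with the same initial state tends to zero with $\varepsilon$, uniformly over such pairs and over time.*

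*Under (a) and Assumption 4.1, if both curves stay in the interior, the error bound in Theorem 4.1(i) holds with $e^{C(1+\operatorname{rank}A)}$ in place of $\Gamma_K$.*

This separates the two families of games tested in [1]. Theorem 4.1 applies to all of their congestion games, whereas (b) fails for each of their cyclic zero-sum games.

### 4.3 Application to PA-RmD

We use the population-risk setting of [1]. The set $\mathcal X$ is a compact subset of the interior, and $\Psi^v_\delta$ is the time-$\delta$ flow of $G$ under a training game $v$. At each $x\in\mathcal X$, the learned response is
$$C_\delta(x)\in\arg\min_{Z\succeq0}\ \mathbb E\left|\delta^{-1}(\Psi^v_\delta(x)-x)-Zv(x)\right|^2,$$
where the expectation is over the training games observed at $x$.

**Assumption 4.2.** For all $x\in\mathcal X$, we have $\mathbb E[v(x)v(x)^\top]\succeq\mu I$ on $\mathcal T$ with $\mu>0$, and every training game satisfies
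$$\left|\delta^{-1}(\Psi^v_\delta(x)-x)-G(x)^{-1}v(x)\right|\le B_\star\delta.$$

The first condition is the uniform coverage condition of [1]. The second is the Taylor estimate proved there for bounded Lipschitz training games.

**Corollary 4.4.** *Suppose Assumptions 4.1 and 4.2 hold. Let $w$ be an $L_w$-Lipschitz concave potential game with $|w|\le\Lambda$. Let $x$ be a trajectory whose $r$-neighborhood in the affine hull of $\Delta$ lies in $\mathcal X$. Define*
$$\hat x^0=x_0,\qquad \hat x^{k+1}=\hat x^k+\delta\,C_\delta(\hat x^k)w(\hat x^k).$$
*For a constant $C=C(m,M,L)$,*
$$\sup_{k\ge0}|x_{k\delta}-\hat x^k|\le C\,\Gamma_K\Big(\frac{B_\star}{\sqrt\mu}+\Lambda+L_w\Big)\delta,$$
*provided that the right side is less than $r$.*

Hence the one-step errors of order $\delta^2$ produce a total error of order $\delta$, even after arbitrarily many steps.

## 5 Conclusions

For Lipschitz, uniformly well-conditioned metrics, learning the response is enough to predict entire trajectories and selected equilibria in all concave potential games at once. The worst-case price is doubly exponential in a power of the number of strategies. At finite horizons and with bounded payoffs, it is polynomial in the horizon for general metrics and subpolynomial for Hessian ones. Among matrix games with an interior equilibrium, no larger class has such an all-time guarantee for every smooth metric.

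## A Omitted Proofs

### A.1 Proof of Theorem 4.1

Constants $c,C>0$ depend only on $m,M,L$ and may change between lines. We may take $L\ge1$. Since all distances are at most $\sqrt2$, we may also assume $\varepsilon\le m/2$. Then $\hat G_t$ has spectrum in $[m/2,2M]$. Write $\ell_T(y)=\int_0^T|\dot y_t|\,dt$.

Let $y$ be an $\varepsilon$-rollout, with $\hat G_t\dot y_t=w(y_t)-\nu_t$ and $\nu_t\in N(y_t)$. The function $s\mapsto\langle\nu_t,y_s\rangle$ is maximal at $s=t$, so $\langle\nu_t,\dot y_t\rangle=0$ almost everywhere. Together with concavity, this gives, for almost every $t$ and all $p\in\Delta$,
$$\frac{d}{dt}f(y_t)=\langle\hat G_t\dot y_t,\dot y_t\rangle\ge\frac m2|\dot y_t|^2, \tag{3}$$
$$f(p)-f(y_t)\le\langle\hat G_t\dot y_t,p-y_t\rangle. \tag{4}$$

**Lemma A.1.** $|x_t-\hat x_t|\le C\big(|x_0-\hat x_0|+\varepsilon\ell_t(\hat x)\big)\exp\big(C\ell_t(x)+C\ell_t(\hat x)\big)$.

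*Proof.* Put $e=x-\hat x$ and $V=\langle G(x)e,e\rangle^{1/2}$. Both $-w$ and $N$ are monotone, so $\langle G(x)\dot x-\hat G_t\dot{\hat x},e\rangle\le0$. Hence, almost everywhere,
$$V\dot V\le\frac L2|\dot x||e|^2+\langle(\hat G_t-G(x))\dot{\hat x},e\rangle\le\frac L2|\dot x||e|^2+(\varepsilon+L|e|)|\dot{\hat x}||e|.$$
Since $V$ is comparable to $|e|$,
$$\dot V\le C(|\dot x|+|\dot{\hat x}|)V+C\varepsilon|\dot{\hat x}|.$$
This also holds almost everywhere on $\{V=0\}$, where $\dot V=0$. Grönwall's inequality completes the proof. ∎

It remains to bound the lengths. Define the *ratio* of an arc to be its length divided by its diameter. Set $\sigma=(2d+2)^{-1/2}$ and $A_d=\frac2\sigma(1+\frac4\sigma)^d$.

**Lemma A.2.** *Let $\gamma:[0,R]\to\mathbb R^d$ be a unit-speed Lipschitz curve, and let $0<r\le R$ and $\eta\ge0$. Suppose that, for almost every $s\le r$ and all $u>s$,*
$$\langle\gamma'(s),\gamma(u)-\gamma(s)\rangle\ge-\eta|\gamma(u)-\gamma(s)|.$$
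*Suppose also that all subarcs of $\gamma|_{[0,r]}$ have ratio at most $A$, where $\eta A\le\sigma^2/4$. Then $\gamma|_{[0,r]}$ has ratio at most $A_d$, and $|\gamma(u)-\gamma(0)|\ge r/(4A)$ for all $u\ge r$.*

*Proof.* Let $s\le s'\le\min(r,u)$. Integrating the hypothesis gives
$$|\gamma(u)-\gamma(s')|\le|\gamma(u)-\gamma(s)|+\eta(s'-s). \tag{5}$$
The arc over $[s,s']$ therefore lies in a ball about $\gamma(u)$ whose radius is the right side of (5). Its diameter is at least $(s'-s)/A$, and $\eta A\le1/4$. Thus
$$|\gamma(u)-\gamma(s)|\ge\frac{s'-s}{4A}. \tag{6}$$
This proves the second claim and shows that $\gamma$ is injective on $[0,r]$.

For $s<s'\le u\le r$, put $a=\gamma(s')-\gamma(s)$ and $b=\gamma(u)-\gamma(s)$. By (6), $s'-s\le4A|a|$, so (5) gives $|b-a|\le|b|+\sigma^2|a|$. Squaring yields
$$\langle a,b\rangle\ge-\sigma^2|a||b|.$$
Fix $s$ and consider the unit vectors from $\gamma(s)$ toward later points of $\gamma|_{[0,r]}$. Any convex combination of $d+1$ of them has squared norm at least $\frac1{d+1}-\sigma^2=\sigma^2$. By Carathéodory's theorem and separation, some unit vector has inner product at least $\sigma$ with all of them.

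Choose a $\sigma/2$-net $\Xi$ of the unit sphere with at most $(1+4/\sigma)^d$ points. It follows that $[0,r]$ is covered by the closed sets
$$S_\xi=\Big\{s:\langle\xi,\gamma(u)-\gamma(s)\rangle\ge\tfrac\sigma2|\gamma(u)-\gamma(s)|\text{ for all }u\in[s,r]\Big\},\qquad\xi\in\Xi.$$
On $S_\xi$, the function $\langle\xi,\gamma\rangle$ is injective and has derivative at least $\sigma/2$ almost everywhere. By the area formula, $S_\xi$ has measure at most $\frac2\sigma\operatorname{diam}\gamma([0,r])$. Summing over $\Xi$ proves the first claim. ∎

**Lemma A.3.** *Let $y$ be an $\varepsilon$-rollout.*

*(i) If $\varepsilon\le K^{-CK}$, its total length is at most $K^{CK^2}$.*

*(ii) In the setting of Theorem 4.1(ii), $\ell_T(y)\le C\log\tau$.*

*(iii) In the setting of Theorem 4.1(iii), $\ell_T(y)\le C(\sqrt{\log\tau}+\varepsilon\log\tau)$.*

*Proof.* Put $g(t)=\max f-f(y_t)$. By (4), $g\le C|\dot y|$. Then (3) gives $\dot g\le-cg^2$, so
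$$g(t)\le C/t. \tag{7}$$

*Part (i).* By (3), the curve stops if $g$ reaches zero. It therefore suffices to treat an interval $[0,T]$ with $g(T)>0$. On this interval,
$$|\dot y|\ge cg(T),\qquad \frac d{dt}f(y)\ge cg(T)|\dot y|.$$
Since $f$ is Lipschitz, the ratios of all subarcs have a finite bound, which for now depends on the game.

Parametrize by arclength, and let $A(r)$ be the supremum of the ratios of subarcs of length at most $r$. The function $A$ is bounded. Halving an arc shows that $A(2r)\le2A(r)$.

Suppose that $\|\hat G_s-G_0\|\le\omega$ on a subarc $J$, where $G_0$ is a fixed symmetric operator with spectrum in $[m/2,2M]$. By (3) and (4), $\langle\hat G_sy'_s,y_u-y_s\rangle\ge0$ for all $u>s$. In the inner product defined by $G_0$, the first hypothesis of Lemma A.2 therefore holds on $J$ with $\eta=2\omega/m$. This change of inner product alters ratios by a factor of at most $\kappa=2\sqrt{M/m}$. With $c_1=m/(32\kappa)$, we obtain
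$$\operatorname{length}(J)\le r\ \text{ and }\ \omega A(r)\le c_1/d\quad\Longrightarrow\quad\operatorname{ratio}(J)\le\kappa A_d. \tag{8}$$

First apply (8) at small scales. For sufficiently small $r$, an arc of length at most $r$ contains at most one jump of $\hat G$. It thus has a subarc of at least half its length on which the oscillation of $\hat G$ is as small as we wish. Since $A$ is bounded, (8) gives
$$A(r)\le A_*:=2\kappa A_d\quad\text{for all sufficiently small }r.$$

Next set $\omega_*=c_1/(2dA_*)$ and $r_*=\omega_*/(2L)$, and assume $\varepsilon\le\omega_*/2$. On any arc of length at most $r_*$, $\hat G$ is within $\omega_*$ of the value of $G$ at the arc's initial point. If $A(r)\le A_*$ and $2r\le r_*$, then $A(2r)\le2A_*$, and (8) improves this to $A(2r)\le A_*$. By induction, $A(r_*)\le A_*$. This bound no longer depends on the game.

The second claim of Lemma A.2 now gives
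$$|y_u-y_s|\ge\frac{r_*}{4\kappa^2A_*}\quad\text{whenever }u\ge s+r_*.$$
The numbers $A_*$, $1/\omega_*$ and $1/r_*$ are at most $K^{CK}$. Hence the points $y_0,y_{r_*},y_{2r_*},\dots$ are $K^{-CK}$-separated. By a volume bound there are at most $K^{CK^2}$ of them, which proves (i).

*Part (ii).* Rescale time and payoffs so that $\Lambda=1$. By (3), $|\dot y|\le C$, so the length on $[0,1]$ is at most $C$. By Cauchy–Schwarz, (3) and (7), the length on $[t,2t]$ is at most $C\sqrt{tg(t)}\le C$. Sum over dyadic intervals.

*Part (iii).* Keep $\Lambda=1$. Put $p=y_T$, $\tilde g(t)=f(p)-f(y_t)$, and
$$D_t=h(p)-h(y_t)-\langle\nabla h(y_t),p-y_t\rangle\in[0,M].$$
By (4), $\dot D=-\langle G(y)\dot y,p-y\rangle\le-\tilde g+\sqrt2\,\varepsilon|\dot y|$. Hence
$$\frac d{dt}(t\tilde g+D)\le-\frac m2t|\dot y|^2+\sqrt2\,\varepsilon|\dot y|.$$
Integration gives $\int_0^Tt|\dot y|^2dt\le C(1+\varepsilon\ell_T)$. Cauchy–Schwarz on $[1,T]$ then yields
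$$\ell_T\le C+C\sqrt{(1+\varepsilon\ell_T)\log\tau},$$
which implies (iii). ∎

To prove Theorem 4.1, apply Lemma A.3 to both curves and substitute into Lemma A.1. This covers all cases except $\varepsilon>K^{-CK}$ in (i) and $\varepsilon>(\log\tau)^{-1/2}$ in (iii). In those cases the claimed bounds exceed $\sqrt2$ once $C$ is enlarged. Finally, finite length implies convergence, and (7) shows that the limits maximize $f$. ∎

### A.2 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1. For the lower bounds, we build long trajectories and attach directions in which errors grow exponentially with length. In this subsection, $c$ and $C$ are universal.

We use the following extension theorem [15, Theorem 2.4]. Suppose that numbers $F_x$ and vectors $g_x$, indexed by any subset of a Euclidean space, satisfy
$$F_y-F_x-\langle g_x,y-x\rangle\ge\frac{|g_y-g_x|^2}{2Q}\quad\text{for all }x,y. \tag{9}$$
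Then they are the values and gradients of a convex function on the whole space with $Q$-Lipschitz gradient.

We also use, for $\langle a,z\rangle>0$, the positive definite operator
$$S(a,z)=\frac{aa^\top}{\langle a,z\rangle}+I-\frac{zz^\top}{|z|^2},\qquad S(a,z)z=a. \tag{10}$$

**Lemma A.4.** *Let $\ell,B\ge1$ and $0<\theta\le1$. Let $\gamma,v:[0,\ell]\to\mathbb R^n$ be $C^1$, with $|\gamma'|,|v|,|v'|\le B$ and $\langle v,\gamma'\rangle\ge1/B$. Suppose that*
$$\langle v(s),\gamma(s')-\gamma(s)\rangle\ge\theta\min(s'-s,1)\quad\text{for }s<s'.$$
*Put $b=8B^5/\theta$. There is a $Q^{-1}$-strongly convex function $F$ with $Q$-Lipschitz gradient such that*
$$\nabla F(\gamma(s))=-e^{-bs}v(s),\qquad Q\le e^{C_B\ell/\theta},$$
*where $C_B$ depends only on $B$.*

*Proof.* The hypothesis makes $\gamma$ injective. Let $q=\langle v,\gamma'\rangle\in[1/B,B^2]$. At $\gamma(s)$, prescribe the value $\int_s^\ell e^{-bu}q(u)\,du$ and the gradient $-e^{-bs}v(s)$. For $x=\gamma(s)$ and $y=\gamma(s')$, the left side of (9) equals $e^{-bs}J$, where
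$$J=\int_s^{s'}\Big[(1-e^{-b(u-s)})q(u)+\langle v(s)-v(u),\gamma'(u)\rangle\Big]du.$$
The second term of the integrand has absolute value at most $B^2|u-s|$. Put $\delta_0=1/(4B^3)$.

For $u<s$, the integrand is at most $(B^2-b/B)(s-u)\le-(s-u)$. For $0\le u-s\le\delta_0$, we have $1-e^{-b(u-s)}\ge2B^3(u-s)$, so the integrand is at least $u-s$. Thus $J\ge(s'-s)^2/2$ whenever $s'\le s+\delta_0$. If $s'>s+\delta_0$, then
$$J=\langle v(s),\gamma(s')-\gamma(s)\rangle-\int_s^{s'}e^{-b(u-s)}q(u)\,du\ge\theta\delta_0-\frac{B^2}b=\frac{\theta\delta_0}2.$$
In all cases $e^{-bs}J\ge\mu_0(s'-s)^2$, where $\mu_0=e^{-b\ell}\theta\delta_0/(2\ell^2)$.

Subtract the values and gradients of $\frac{\mu_0}{2B^2}|x|^2$ from the data. The left side of (9) remains at least $\frac{\mu_0}2(s'-s)^2$, and the new gradients are $B(b+2)$-Lipschitz in $s$. So (9) holds with constant $B^2(b+2)^2/\mu_0$. Extend the data and add the quadratic back. ∎

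**A long curve.** For $s\in[0,n]$ and $k=0,\dots,n$, define
$$\psi(s)=\log\sum_ke^{2ks-k^2},\qquad\phi_k(s)=e^{ks-k^2/2-\psi(s)/2}.$$
The weights $\phi_k(s)^2$ form a probability distribution proportional to $e^{-(k-s)^2}$. Let $\bar k$ be its mean. Two adjacent integers each have mass at least $c$, and the tails are Gaussian. Hence the variance lies in $[c,C]$, the fourth central moment is at most $C$, and $\sum_k\phi_k\le C$.

We have $\phi_k'=(k-\bar k)\phi_k$ and $\psi''=4\operatorname{Var}$. Thus $|\phi|=1$, $c\le|\phi'|\le C$ and $|\phi''|\le C$. The inner product
$$R(s,s')=\langle\phi(s),\phi(s')\rangle=\exp\Big(\psi\big(\tfrac{s+s'}2\big)-\tfrac{\psi(s)+\psi(s')}2\Big)$$
satisfies, for $u=s'-s\ge0$,
$$e^{-Cu^2}\le R\le e^{-cu^2},\qquad\partial_sR\ge cuR.$$

Fix a universal $\rho>0$ with $\rho\sum_k\phi_k\le1/4$. For $0\le\lambda\le1/n$ and $0<\theta\le1$, put
$$\gamma=\rho e^{-\lambda s}\phi,\qquad v=\rho e^{-\lambda s}(\phi'-\theta\phi). \tag{11}$$
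Then $\langle v,\gamma'\rangle\ge c$, and
$$\langle v(s),\gamma(s')-\gamma(s)\rangle=\rho^2e^{-2\lambda s}\big[e^{-\lambda u}\partial_sR+\theta(1-e^{-\lambda u}R)\big]\ge c\theta\min(u,1).$$
So Lemma A.4 applies with a universal $B$ and with $c\theta$ in place of $\theta$. The upper bound on $R$ also gives
$$|\gamma(s')-\gamma(s)|\ge c\min(u,1). \tag{12}$$

To place this curve in a simplex, let $N=n+3$, $K=2N$ and $a_0=1-1/\sqrt2$. The vectors
$$q_k=e_k-\frac{a_0}N\sum_{j\le N}e_j-\frac{1-a_0}N\sum_{j>N}e_j,\qquad1\le k\le N,$$
are orthonormal in $\mathcal T$, and their entries exceed $-1/N$. Adding to the barycenter a nonnegative combination of them with total weight at most $1/2$ gives an interior point.

Complete these vectors to an orthonormal basis of $\mathcal T$ and center coordinates at the barycenter. Then $\Delta$ lies in the unit ball. Let $z$ denote the first $n+1$ coordinates, and from now on let $u$ denote the next one or two. On the remaining coordinates all metrics will be the identity and all payoffs will vanish.

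**An amplifying direction.** Suppose that a solution of $P(z)\dot z=-\nabla F(z)$ traces an arc, where $F$ is convex and $P$ is a $\frac1{10}$-Lipschitz metric with $\|P-I\|\le\frac1{10}$. Suppose also that the unit tangent of the arc extends to a $(1/r)$-Lipschitz field $a$ with $|a|\le1$, where $r\le1$.

Take a scalar coordinate $u$, and let $[u]_r$ be its truncation to $[-r,r]$. For $0\le\varepsilon\le r$, define $G^\varepsilon$ by the quadratic form
$$\langle P(z)\dot z,\dot z\rangle+\big(\dot u-\langle\beta,\dot z\rangle\big)^2,\qquad\beta=\tfrac1{10}([u]_r+\varepsilon)\,a(z).$$
Here $|\beta|\le\frac15$ and $\beta$ is $\frac3{10}$-Lipschitz. Hence $G^\varepsilon\in\mathcal G_K$ and $\|G^\varepsilon-G^0\|\le\varepsilon$.

In the game with potential $-F(z)$, the interior dynamics are
$$P(z)\dot z=-\nabla F(z),\qquad\dot u=\langle\beta,\dot z\rangle.$$
Start at $u=0$. After $z$ has traveled length $\ell$,
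$$u=\varepsilon(e^{\ell/10}-1), \tag{13}$$
as long as $u\le r$ and the curve remains interior. Under $G^0$, the coordinate $u$ stays zero.

**The bound $T^c$.** Use (11) with $\lambda=0$, and set
$$P(\gamma(s))=I-\theta\,\frac{\phi\phi'^\top+\phi'\phi^\top}{|\phi'|^2}.$$
Since $\phi\perp\phi'$, we have $P\gamma'=v$. By (12), the unit tangent and the matrix $(P-I)/\theta$, measured in Frobenius norm, are bounded Lipschitz functions on the arc with universal constants. Extend them by Kirszbraun's theorem, and project onto balls to retain their bounds. For a small universal $\theta$, the preceding construction applies with a universal $r$.

Take $F$ from Lemma A.4. With $\dot s=e^{-bs}$, the curve $z_t=\gamma(s_t)$ solves $P\dot z=-\nabla F$. It travels length at least $cn$ in time at most $e^{Cn}$. Dividing $F$ by $e^{Cn}$ puts the game in $\mathcal W_K$ and multiplies time by the same factor. For small $\varepsilon$, (13) gives
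$$\mathcal A(2n+6,e^{Cn})\ge e^{cn}-1.$$
This proves the polynomial lower bound.

If instead $\varepsilon$ is given and $n=\lceil C\log(1/\varepsilon)\rceil$, then $u$ reaches $\min(r,1/4)$ while the curve is still interior. This proves the last assertion of the theorem.

**The bound $\exp\exp(cK)$.** Let $\gamma$ be a smooth curve on $[0,1]$ with constant speed $V$ such that
$$\langle\gamma'(s),\gamma(s')-\gamma(s)\rangle>0\quad\text{for }s<s'. \tag{14}$$
Append two coordinates $\frac V\omega(\cos\omega s,\sin\omega s)$. The speed becomes $\sqrt2V$, and the left side of (14) gains the term $\frac{V^2}\omega\sin\omega(s'-s)$.

For large $\omega$, property (14) survives. To see this, choose $s_0>0$ so that the old expression is at least $V^2(s'-s)/2$ when $s'-s\le s_0$. The new term is nonnegative when $s'-s\le\pi/\omega$. When $\pi/\omega\le s'-s\le s_0$, the old expression exceeds $V^2/\omega$. When $s'-s\ge s_0$, it has a positive lower bound independent of $\omega$.

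Start with the segment $\gamma(s)=s/(4K)$ and repeat this step $j=\lfloor(K-3)/2\rfloor$ times. With large frequencies, we obtain a curve of length $2^{j/2}/(4K)$, in at most $K-2$ dimensions, within distance $1/(2K)$ of the origin. Centered at the barycenter, it lies in the interior of $\Delta$, with one coordinate left for $u$.

By (14) and compactness, Lemma A.4 applies with $v=\gamma'$, and the unit tangent is Lipschitz on the arc. Use the amplifying direction with $P=I$ and sufficiently small $\varepsilon$. Rescaling the game into $\mathcal W_K$ only changes time. Hence
$$\mathcal A(K,\infty)\ge\exp\big(2^{j/2}/(40K)\big)-1.$$

**The Hessian bound.** The metrics $G^\varepsilon$ need not be Hessian, so we use a different mechanism: the metric and the curvature of the potential rotate in a plane transverse to the trajectory.

*Step 1: the metric.* Use (11) with $\lambda=\theta=1/n$, so that $v=\gamma'$. Lemma A.4 gives $F$ with $b\le Cn$ and $Q\le e^{Cn^2}$. Take $u\in\mathbb R^2=\mathbb C$, and define
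$$\xi(z)=\sum_ke^{i\omega k}z_k^2,\qquad h(x)=\tfrac12|x|^2+\tfrac\kappa2\operatorname{Re}\big(\xi(z)\bar u^2\big).$$
The derivatives of $\xi$ are universally bounded on the unit ball. Thus, for a small universal $\kappa>0$, the Hessian $\nabla^2h$ is within $\frac14$ of $I$ and is $\frac12$-Lipschitz on $\Delta$. Also,
$$\nabla_uh=A_zu,\qquad A_zu:=u+\kappa\xi(z)\bar u.$$

Put $\chi(s)=\xi(\phi(s))$. The moment bounds give, uniformly in $s$ and $n$,
$$\chi=e^{i\omega\bar k}(1+O(\omega^2)),\qquad\chi'=2e^{i\omega\bar k}\big(i\omega\operatorname{Var}+O(\omega^2)\big).$$
Fix a small universal $\omega>0$. Then $\xi(\gamma(s))=\varrho(s)e^{i\vartheta(s)}$, with both $\varrho$ and $\vartheta'$ in $[c,C]$.

*Step 2: a growing transverse solution.* Define
$$p(s)=\exp\Big(\alpha s+\frac{i\vartheta(s)}2-\frac{i\pi}4\Big),\qquad y(s)=A_{\gamma(s)}^{-1}p=\frac{p-\kappa\xi\bar p}{1-\kappa^2\varrho^2}.$$
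Since $\xi\bar p^2=i\varrho|p|^2$ and $p'=(\alpha+i\vartheta'/2)p$,
$$\langle p',y\rangle=\frac{\alpha-\kappa\varrho\vartheta'/2}{1-\kappa^2\varrho^2}\,|p|^2.$$
For a small universal $\alpha>0$, this is at most $-c|p|^2$. Both $|p'|$ and $|y|$ are comparable to $|p|$. Therefore $H(s)=S(-p',y)$ satisfies $cI\preceq H\preceq CI$ and
$$p'=-HA_\gamma^{-1}p,\qquad|p(s)|=e^{\alpha s}. \tag{15}$$

*Step 3: the game.* By a partition of unity, extend $e^{-bs}H(s)$ from the embedded arc to a smooth field $\mathcal H(z)$ with $ce^{-bn}I\preceq\mathcal H\preceq CI$. On the convex set $\{|z|\le1,\ |u|\le r\}$, consider
$$\Phi(z,u)=F(z)+\tfrac12\langle u,\mathcal H(z)u\rangle.$$
For fixed $n$, the Hessian of the second term is $\operatorname{diag}(0,\mathcal H)+O(r)$. For small $r$, the function $\Phi$ is therefore $e^{-Cn^2}$-strongly convex with $e^{Cn^2}$-Lipschitz gradient on this set. It satisfies (9) with $Q=e^{Cn^2}$, after enlarging $C$.

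Extend $\Phi$ to a convex function on the whole space and take $-\Phi$ as the potential. With $\dot s=e^{-bs}$, the curve $x_t=(\gamma(s_t),0)$ is an interior trajectory of $\nabla^2h$.

*Step 4: the perturbation.* Let $s_0>0$ be a small universal number, fixed below. By (12), there is a smooth radial bump $\zeta(z)\in[0,1]$ that equals $1$ at $\gamma(0)$ and vanishes at $\gamma(s)$ for $s\ge s_0$. Its first three derivatives are bounded in terms of $s_0$ alone. For $Y_0\in\mathbb R^2$, put
$$\hat h=h+\varepsilon\zeta(z)\langle Y_0,u\rangle.$$
Let $\hat x=(\hat z,\hat u)$ be the trajectory of $\nabla^2\hat h$ from $x_0$.

Fix $n$ and let $\varepsilon\to0$. Then $\hat x\to x$ uniformly up to the time when $s=n$. In particular, $\hat x$ stays interior and in the set used in Step 3. The quantity
$$Y_\varepsilon=\varepsilon^{-1}\nabla_u\hat h(\hat x)=\varepsilon^{-1}A_{\hat z}\hat u+\zeta(\hat z)Y_0$$
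solves $\dot Y_\varepsilon=-\mathcal H(\hat z)A_{\hat z}^{-1}(Y_\varepsilon-\zeta(\hat z)Y_0)$. In the variable $s$, it thus converges to the solution of
$$Y'=-HA_\gamma^{-1}\big(Y-\zeta(\gamma)Y_0\big),\qquad Y(0)=Y_0.$$

The coefficients of this equation are universally bounded, so the linear map $Y_0\mapsto Y(s_0)$ is $I+O(s_0)$. Fix $s_0$ small enough to choose $|Y_0|\le C$ with $Y(s_0)=p(s_0)$. By (15), $Y=p$ on $[s_0,n]$. At $s=n$ we therefore have $|\hat u|\ge c\varepsilon e^{\alpha n}$ for small $\varepsilon$.

Moreover, $\|\nabla^2\hat h-\nabla^2h\|\le C\varepsilon$, and both metrics belong to $\mathcal G_K$. Rescaling the game into $\mathcal W_K$ gives
$$\mathcal A_{\rm H}(2n+6,e^{Cn^2})\ge ce^{\alpha n},$$
which is the claimed lower bound. ∎

### A.3 Proof of Theorem 4.3

Theorem 4.1 shows that (a) implies (b). For the converse, note that if $x_t$ is a trajectory of $G$, then $\hat x_t=x_{(1+\varepsilon)t}$ is a trajectory of $G/(1+\varepsilon)$. It is thus an $O(\varepsilon)$-rollout. If (a) fails, one of two cases occurs.

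*Case 1: $\langle Az,z\rangle>0$ for some $z$.* Scale $z$ so that $x^*+z$ is interior, and take the constant metric $G=S(Az,z)$ from (10). Then
$$x_t=x^*+e^{t-(1+\varepsilon)T}z$$
is a trajectory up to time $(1+\varepsilon)T$. At time $T$ the error is $(1-e^{-\varepsilon T})|z|$, which tends to $|z|$ as $T\to\infty$.

*Case 2: $A$ is not symmetric, and its symmetric part is negative semidefinite.* On some oriented plane, the compression of $A$ is $-P+aJ$, where $P\succeq0$, $a>0$, and $J$ is rotation by a right angle. For $\eta>0$, let $\gamma$ be a small nonzero solution of $\dot\gamma=J(P+\eta I)\gamma$ in that plane. It traces an ellipse, and
$$\langle A\gamma,\dot\gamma\rangle=a\langle\gamma,(P+\eta I)\gamma\rangle-\eta\langle P\gamma,J\gamma\rangle\ge\big(a-\sqrt{\eta\|P\|}\big)\langle\gamma,(P+\eta I)\gamma\rangle.$$
This is positive for small $\eta$. Prescribe $G(x^*+\gamma)=S(A\gamma,\dot\gamma)$, and extend it to a smooth metric on $\Delta$ by a partition of unity. Then $x^*+\gamma$ is a periodic trajectory. When $\varepsilon t$ equals half its period, $x_t$ and $\hat x_t$ are antipodal on the ellipse.

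In both cases (b) fails.

For the final assertion, let $\lambda_i$ be the positive eigenvalues of $-A$. We may assume $\varepsilon\le m/2$. Along an interior rollout $y$, the potential gap is $g=\frac12\sum_i\lambda_ib_i^2$, where the $b_i$ are eigencoordinates of $y-x^*$ and $\sum_ib_i^2\le2$.

Eigenvalues at most $g/2$ contribute at most $g/2$ to this sum. So when $g>0$, there is a least eigenvalue $\lambda(g)$ exceeding $g/2$, and $|w(y)|^2\ge\lambda(g)g$. In the interior, (2) and (3) give $-\dot g\ge c|w(y)||\dot y|$. The total length is therefore at most
$$C\sum_i\int_0^{2\lambda_i}\frac{dg}{\sqrt{\lambda_ig}}\le C\operatorname{rank}A.$$
Lemma A.1 completes the proof. ∎

### A.4 Proof of Corollary 4.4

Fix $x\in\mathcal X$. The map $v\mapsto C_\delta(x)v(x)$ is the $L^2$ projection of the finite-difference velocity onto a convex set containing $v\mapsto G(x)^{-1}v(x)$. As in the proof of the one-step bound in [1], nonexpansiveness of the projection gives
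$$\mu\|C_\delta(x)-G(x)^{-1}\|^2\le\mathbb E\big|(C_\delta(x)-G(x)^{-1})v(x)\big|^2\le B_\star^2\delta^2.$$
Put $\beta=(B_\star/\sqrt\mu+\Lambda+L_w)\delta$. If the constant in the corollary is large enough, its hypothesis makes $\beta$ small. Then $C_\delta$ is invertible and $\|C_\delta^{-1}-G\|\le C\beta$.

Interpolate the iterates linearly. On step $k$, the velocity is $z=C_\delta(\hat x^k)w(\hat x^k)$, with $|z|\le C\Lambda$. The payoff change $a_t=w(\hat x_t)-w(\hat x^k)$ satisfies $|a_t|\le L_w\delta|z|$. Set
$$\hat G_t=C_\delta(\hat x^k)^{-1}+\frac{a_tz^\top+za_t^\top}{|z|^2}-\frac{\langle a_t,z\rangle}{|z|^4}zz^\top,$$
omitting the last two terms if $z=0$. This operator is symmetric and piecewise continuous, and $\hat G_tz=w(\hat x_t)$. While the curve stays in $\mathcal X$,
$$\|\hat G_t-G(\hat x_t)\|\le C\beta+3L_w\delta+L\delta|z|\le C\beta.$$

Thus the interpolation is a $C\beta$-rollout until its distance from $x_t$ first reaches $r$. Up to that time, Theorem 4.1 bounds the distance by $C\Gamma_K\beta<r$. So the distance never reaches $r$, and the bound holds for all time. ∎

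## B Limitations and Broader Impact

**Limitations.** The bounds on $\log\log\mathcal A(K,\infty)$ leave a gap between $K$ and $K^2\log K$, and the constants in the horizon exponents are not determined. The lower bounds use general concave potentials and need not be attained by congestion games. The constants deteriorate as the metric becomes ill-conditioned, so replicator dynamics are covered only away from the boundary. Corollary 4.4 concerns the population-risk estimator. A finite-sample version would also require a uniform error bound for the estimated metric.

**Broader impact.** The results identify when a learned response model can support long-run comparisons of incentive designs. They assume that the new payoffs are known and that the intervention leaves the population's response nearly unchanged. Both assumptions need separate validation in applications.
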